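# Which Transformations Make Transformed Density Rejection Uniformly Fast?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transformed density rejection is defined for a general transformation $T$ but is normally used with the power transformations $T_c$, $-1<c\le0$. We ask what this restriction loses. We consider transformations satisfying Hörmann's conditions, bounded $T$-concave densities on the line, and hats built from the horizontal tangent at the mode and $n$ tangents on each side. For every $T$ and $n$ we find the minimax levels of contact among all rules that use only the height of the mode. For $n=1$ the power transformations are optimal in the following sense. No $T$ has a worst-case expected number of iterations below $e/(e-1)$, and if the worst case of $T$ does not exceed that of $T_c$, then every $T$-concave density is within an explicit constant factor of a $T_c$-concave function. For $n\ge2$ there are uniformly fast transformations that admit arbitrarily heavy tails, and each increase of $n$ makes further transformations uniformly fast.

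**AMS Subject Classification:** 65C10, 26A51, 41A15.

**CR Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Random number generation

**Additional Key Words and Phrases:** Rejection method, T-concave distributions, design points, minimax rule

## 1. Introduction

A universal generator should accept a large class of densities and be fast for all of them. In transformed density rejection (TDR), introduced by Hörmann [6], both properties depend on a transformation $T$: the density $f$ must make $T(f)$ concave, and the hat is built from tangents of $T(f)$. After treating general $T$, Hörmann turns to $T_0(x)=\log x$ and $T_c(x)=-x^c$, $-1<c<0$. Within this family heavier tails cost speed. With three points of contact, exponential tails cost up to $1.582$ expected iterations and tails of order $x^{-2}$ cost up to $2$. Could some other transformation do better?

To answer this we need the worst case for an arbitrary $T$. For three points the optimal rule is due to Devroye [2, chapter VII.2.6] for the logarithm and to Hörmann [6] in general, and it remains in use (see [11]). For more points there are adaptive constructions [5], [3], [10], and asymptotically optimal points for a fixed density [1]; see also [7, chapter 4]. We know of no exact worst-case result for general $T$ and any number of points, and of no converse saying which $T$ are uniformly fast. Theorem 1 of [6] asserts a uniform bound for every $T$. We show that this bound, which is correct for $T_c$, fails in general.

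Section 2 computes the worst case for given levels of contact and finds the best levels. Section 3 makes them explicit for power transformations. Section 4 contains the main result, the converse for three points of contact. Section 5 shows that this converse fails for five or more points.

## 2. The worst case for given levels of contact

Following conditions a) to c) of [6], we call $T:(0,\infty)\to\mathbb R$ *admissible* if

a) $T(0+)=-\infty$;

b) $T$ is differentiable with $T'>0$;

c) with $w=T^{-1}$, the integral $F(s)=\int_{-\infty}^s w$ is finite for all $s$ in the range of $T$.

A function $f\ge0$ is *$T$-concave* if $\{f>0\}$ is an interval on which $h=T(f)$ is concave. Densities are assumed bounded and upper semicontinuous. We write $m$ for a mode and $s=h(m)$.

The *hat* is $w(l)$, where $l$ is the minimum of the constant $s$ and $n$ tangents of $h$ on each side of $m$. At a corner any supporting line counts as a tangent, including a vertical one at a border of the support. The *squeeze* is formed from the secants joining the mode and the successive points of contact, and it vanishes outside the outermost points. The area below the hat is the expected number of iterations. Our results hold whether or not the hat is also cut off at the borders of the support, because our lower bounds come from densities that are positive everywhere.

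Let $\alpha_n(T)$ be the supremum, over all $T$-concave densities, of the infimum of this area over all choices of tangents. We call $T$ *uniformly fast with $2n+1$ points* if $\alpha_n(T)<\infty$.

It is convenient to measure areas horizontally. For a *depth* $t\ge0$ let
$$r(t)=\sup\{x-m:\ h(x)\ge s-t\}.$$
This width is finite, nonnegative, nondecreasing and concave. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((t,\infty))=w(s-t)$. The area below $f$ to the right of $m$ is $\int r\,d\nu$. Conversely, every nonzero function $r$ of this kind is, after multiplication by a constant, the width of a symmetric $T$-concave density with $h(m)=s$. For $u_b(t)=\min(t,b)$ we have
$$\Phi(b):=\int u_b\,d\nu=F(s)-F(s-b).$$
The function $\Phi$ is strictly increasing and strictly concave.

Fix depths $0=t_0<t_1<\dots<t_n$ and take the points of contact at the levels $w(s-t_j)$, $j=1,\dots,n$, on both sides. If $f$ jumps over a level at a border of its support, the point is taken on that border. The tangents on the right correspond to affine functions $l_j\ge r$ with $l_j(t_j)=r(t_j)$, and the hat has width $R=\min_j l_j$.

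For a function $u$ let $Pu$ be the polygon through $(0,0)$ and the points $(t_j,u(t_j))$, $1\le j\le n$, continued as a constant after $t_n$. The squeeze has width $Pr$.

**Theorem 1:** Let $T$ be admissible and fix $s$ and the depths. Over all $T$-concave densities with $h(m)=s$, the supremum of the expected number of iterations is
$$\Lambda=\sup_{b>0}\frac{\Phi(b)}{P\Phi(b)}. \tag{1}$$
The supremum of the ratio of the areas below hat and squeeze is also $\Lambda$.

**Proof:** If $b=(1-\gamma)t_j+\gamma t_{j+1}$ with $0\le\gamma\le1$, comparing values at the depths gives $Pu_b=(1-\gamma)u_{t_j}+\gamma u_{t_{j+1}}$. For $b\ge t_n$ we have $Pu_b=u_{t_n}$. In both cases $\int Pu_b\,d\nu=P\Phi(b)$. Hence
$$\int u\,d\nu\le\Lambda\int Pu\,d\nu$$
holds for $u=u_b$. It also holds for $u=1$ and $u=t$, which are the monotone limits of $u_b/b$ as $b\to0$ and of $u_b$ as $b\to\infty$.

The function $R$ is nonnegative, nondecreasing, concave and piecewise linear, so it is a nonnegative combination of these functions. Since $PR=Pr\le r$,
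$$\int R\,d\nu\le\Lambda\int Pr\,d\nu\le\Lambda\int r\,d\nu .$$
Adding the same inequality for the left side gives both upper bounds.

For the lower bound take $b$ different from all depths. By rounding off corners we obtain differentiable concave functions $r_\varepsilon$ with $Pu_b\le r_\varepsilon\le u_b$ that converge to $Pu_b$ and have the values and slopes of $u_b$ at $t_1,\dots,t_n$. Up to scale, $r_\varepsilon+\varepsilon\sqrt t$ is the width of a positive density with unique tangents, and for this width $R\ge u_b$. As $\varepsilon\to0$, the expected number of iterations has lower limit at least $\int u_b\,d\nu\big/\int Pu_b\,d\nu=\Phi(b)/P\Phi(b)$. □

To minimize (1), let $M(u,v)$ be the supremum on $(u,v)$ of $\Phi$ divided by its chord over $[u,v]$. For $v=\infty$ the chord is the constant $\Phi(u)$. In particular
$$M(0,v)=\frac{v\,w(s)}{\Phi(v)},\qquad M(u,\infty)=\frac{F(s)}{\Phi(u)} .$$
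The first part of the next theorem applies the equal-error principle of segmented approximation [8]. The second part compares the resulting rule with tangents chosen in full knowledge of $f$.

**Theorem 2:** Let $T$ be admissible. For every $s$ and $n$ exactly one choice of depths minimizes $\Lambda$. It is the unique solution of
$$M(0,t_1)=M(t_1,t_2)=\dots=M(t_n,\infty). \tag{2}$$
If $\lambda_n(s)$ is the common value and $\Lambda_n=\sup_s\lambda_n(s)$, then
$$1+\frac{\Lambda_n-1}{n}\le\alpha_n(T)\le\Lambda_n. \tag{3}$$
Thus $T$ is uniformly fast with $2n+1$ points if and only if $\Lambda_n<\infty$.

**Proof:** Strict concavity of $\Phi$ and the two formulas above show that $M$ increases strictly when its interval is enlarged. Moreover $M(u,v)\to1$ as $u\uparrow v$, also for $v=\infty$.

Suppose that every finite interval $[0,u]$ has exactly one division into $i$ parts with equal values of $M$, and that the common value $m_i(u)$ is continuous, strictly increasing and tends to $1$ as $u\to0$. This holds for $i=1$. For $0<v\le\infty$ the equation $m_i(u)=M(u,v)$ then has exactly one root $u\in(0,v)$. For finite $v$ the root is continuous and strictly increasing in $v$, so the supposition carries over to $i+1$. Taking $i=n$ and $v=\infty$ gives the unique solution of (2).

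Any other choice of depths has an interval that strictly contains the corresponding interval of this solution, and so has a larger $\Lambda$. The upper bound in (3) follows from Theorem 1.

For the lower bound fix $s$, take the depths (2) and put $\lambda=\lambda_n(s)$. The tangent of $\Phi$ at $b$ is
$$L_b(t)=\int_{(0,b]}u\,d\nu(u)+t\,\nu((b,\infty)).$$
By (2), the sides of the polygon $\lambda P\Phi$ lie on lines $L_{b_j}$ with
$$0=b_0<t_1<b_1<\dots<t_n<b_n=\infty,$$
where $L_\infty=F(s)$. The identity $L_{b_{j-1}}(t_j)=L_{b_j}(t_j)$ says that $t_j$ is the $\nu$-centroid of $I_j=(b_{j-1},b_j)$. Furthermore
$$\int_{I_j}(t_j-u_{t_j})\,d\nu=L_{b_{j-1}}(t_j)-\Phi(t_j)=(\lambda-1)\Phi(t_j). \tag{4}$$

Take the width $r=\varepsilon t+\sum_{i=1}^n u_{t_i}/\Phi(t_i)$, for which $\int r\,d\nu=n+\varepsilon F(s)$. Any $R\ge r$ that is the minimum of $n$ affine functions has at most $n-1$ corners, so it is affine on some $I_j$. Therefore
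$$\int(R-r)\,d\nu\ge\int_{I_j}\big(r(t_j)-r\big)\,d\nu\ge\lambda-1 .$$
The last step uses (4) for the $j$-th summand of $r$ and Jensen's inequality for the others. Letting $\varepsilon\to0$ and taking the supremum over $s$ proves (3). □

For $n=1$ equation (2) gives $t_1=F(s)/w(s)$, which is Hörmann's rule $(*)$. The two bounds in (3) then coincide:
$$\alpha_1(T)=\sup_s\lambda_1(s),\qquad \lambda_1(s)=\frac{F(s)}{F(s)-F\big(s-F(s)/w(s)\big)}. \tag{5}$$

**Remark:** The bound $t_o$ in Theorem 1 of [6] equals $\lambda_1(T(1))$. Its proof rescales the density to $f(m)=1$. This preserves $T_c$-concavity, but not $T$-concavity in general. For example, take an admissible $T$ with $w(s)=1/(|s|\log^2|s|)$ for $s\le-3$. For these $s$,
$$\lambda_1(s)=1+\frac{\log|s|}{\log(1+\log|s|)},$$
so $\alpha_1(T)=\infty$.

## 3. The power transformations

For $T_c$ a change of $s$ only rescales the argument and the values of $\Phi$. So $\lambda_n$ and the optimal relative levels $w(s-t_j)/f(m)$ do not depend on $s$. In particular (5) gives the constant of [6],
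$$\alpha_1(T_c)=t_o(c):=\frac1{1-(1+c)^{-1-1/c}},\qquad t_o(0)=\frac e{e-1}.$$
For $c=-1/2$ there is a closed form for every $n$.

**Theorem 3:** Let $T=T_{-1/2}$ and take the levels $f(m)\cos^4\varphi_j$, $j=1,\dots,n$, where $0=\varphi_0<\varphi_1<\dots<\varphi_{n+1}=\pi/2$. With $\Delta_j=\varphi_{j+1}-\varphi_j$ we have $\Lambda=\max_j\sec^2\Delta_j$. The minimax levels and their constant are therefore
$$f(m)\cos^4\frac{j\pi}{2n+2},\qquad \lambda_n=\sec^2\frac{\pi}{2n+2}.$$

**Proof:** Take $s=-1$. Then $w(s-t)=(1+t)^{-2}$, $\Phi(t)=t/(1+t)$ and $t_j=\tan^2\varphi_j$. With $A=\tan\varphi_j$ and $B=\tan\varphi_{j+1}$, the chord over $[A^2,B^2]$ is
$$\frac{t+A^2B^2}{(1+A^2)(1+B^2)}.$$
The ratio of $\Phi$ to this chord is largest at $t=AB$, where it equals $(1+A^2)(1+B^2)/(1+AB)^2=\sec^2\Delta_j$. For the end intervals, $M(0,t_1)=\sec^2\Delta_0$ and $M(t_n,\infty)=\sec^2\Delta_n$. The gaps sum to $\pi/2$, so equal gaps are optimal. □

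**Remark:** The ratio-of-uniforms map turns these hats and squeezes into polygons around and inside a convex set [10]. The constant $\sec^2(\pi/N)$, here with $N=2n+2$, is the one in Lázár's theorem [9] on the existence of circumscribed and inscribed $N$-gons with a small ratio of areas. Theorem 3 attains it with levels fixed in advance.

Table 1 lists the first cases. The rows for the logarithm are rounded numerical solutions of (2) with $\Phi(t)=1-e^{-t}$.

**Table 1**

| $T$ | $n$ | levels divided by $f(m)$ | $\lambda_n$ |
|---|---|---|---|
| $\log$ | 1 | 0.368 | 1.582 |
| | 2 | 0.698, 0.160 | 1.190 |
| | 3 | 0.830, 0.436, 0.088 | 1.096 |
| $T_{-1/2}$ | 1 | 1/4 | 2 |
| | 2 | 9/16, 1/16 | 4/3 |
| | 3 | 0.729, 0.250, 0.021 | 1.172 |

The set-up has to locate these levels numerically. After that, Theorem 1 guarantees at most $\lambda_n$ iterations and at most $\lambda_n-1$ evaluations of $f$ per variate on average. For example, 31 points give a hat-to-squeeze ratio below $1.01$ for every $T_{-1/2}$-concave density.

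## 4. The choice of the transformation for three points of contact

We now show that a bound on the worst case forces the $T$-concave densities to be close to $T_c$-concave ones. This is a self-improving inequality in the spirit of Gehring's lemma [4], and here the exponent is exact.

**Theorem 4:** Let $T$ be admissible.

(i) $\alpha_1(T)\ge e/(e-1)$.

(ii) Let $-1<c\le0$ and $\alpha_1(T)\le t_o(c)$. Then for every $T$-concave density $f$ there is a $T_c$-concave function $g$ with
$$f\le g\le Kf, \tag{6}$$
where $K=\tfrac12(1+c)^{3/c}$ for $c<0$ and $K=e^3/2$ for $c=0$. For $c<0$ the exponent in the conclusion cannot in general be replaced by any $c'\in(c,0]$, whatever the value of $K$.

(iii) Conversely, suppose there are $c\in(-1,0]$ and $K<\infty$ such that every $T$-concave density satisfies (6) with a $T_c$-concave $g$. Then $\alpha_1(T)<\infty$.

Since $t_o(c)\to\infty$ as $c\to-1$, parts (ii) and (iii) characterize the transformations that are uniformly fast with three points.

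**Proof:** Suppose $\alpha_1(T)\le\beta$ with $1<\beta<\infty$, and put $\theta=1-1/\beta$. By (5),
$$F\big(s-F(s)/w(s)\big)\le\theta F(s)\quad\text{for all } s. \tag{7}$$
In other words, every Newton step for $F$ reduces its value at least by the factor $\theta$.

Define $k>-1$ by $\theta=(1+k)^{-1/k}$, and put
$$L=-\log\theta,\qquad C=(1+k)^{1+1/k}=e^{(1+k)L}.$$
Expressions at $k=0$ are understood as limits. We have $\int_0^Le^{k\xi}d\xi=1$. The case $\beta<e/(e-1)$ corresponds to $k<0$. For $\beta=t_o(c)$ we get $k=-c/(1+c)$ and $C=(1+c)^{1/c}$.

*Step 1: a linear inequality.* For $x>x_0:=-\log\sup F$ let
$$\sigma(x)=-F^{-1}(e^{-x}),\qquad v(x)=e^{-kx}\sigma'(x)=\frac{e^{-(1+k)x}}{w(-\sigma(x))}.$$
At $s=-\sigma(x)$ we have $F(s)/w(s)=\sigma'(x)$. So (7) reads $\sigma(x+L)-\sigma(x)\le\sigma'(x)$, that is,
$$\int_0^Lv(x+\xi)e^{k\xi}\,d\xi\le v(x). \tag{8}$$
As is usual for renewal inequalities, we integrate against the tail of the kernel. Let
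$$S(\xi)=\int_\xi^Le^{k\zeta}\,d\zeta,\qquad Q(x)=\int_x^{x+L}v(y)S(y-x)\,dy .$$
Then $Q'(x)$ is the left side of (8) minus the right side, so $Q$ is nonincreasing.

Since $w$ is increasing, $v(y+\xi)\ge e^{-(1+k)\xi}v(y)$ for $\xi\ge0$. Integration by parts gives
$$\int_0^Le^{-(1+k)\xi}S(\xi)\,d\xi=\frac{e^{-L}}{1+k}=\frac1C .$$
Hence
$$v(y)\le CQ(y)\le CQ(x)\qquad\text{for } y\ge x. \tag{9}$$
If $k<0$, then (9) makes $\sigma'(y)=e^{ky}v(y)$ integrable at $+\infty$. But $\sigma(y)\to\infty$ by condition a). This contradiction proves (i).

From now on $\beta=t_o(c)$, so $k\ge0$. Then $S(\xi)\le1-\xi\le e^{k\xi}$, and (8) gives $Q\le v$. For a fixed $x_1$ and all $x_0<x\le x_1$ it follows that $w(-\sigma(x))\le e^{-(1+k)x}/Q(x_1)$. As $w$ is unbounded, $x_0=-\infty$.

*Step 2: a regular majorant of $F$.* Let $Z=\int_0^Le^{-k\xi}S(\xi)\,d\xi$, which is at most $1/2$, and put
$$\bar\sigma(x)=\frac1Z\int_0^L\sigma(x+\xi)e^{-k\xi}S(\xi)\,d\xi .$$
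Then
$$\sigma(x)\le\bar\sigma(x)\le\sigma(x+L),\qquad \bar\sigma'(x)=e^{kx}Q(x)/Z .$$
So $G(-\bar\sigma(x))=e^{-x}$ defines an unbounded increasing function $G\ge F$ on the whole range of $T$. At $s=-\bar\sigma(x)$ it satisfies
$$\frac{G'(s)}{G(s)^{1+k}}=\frac Z{Q(x)} .$$
This is nonincreasing in $s$. Hence $-G^{-k}$ is concave if $k>0$, and $\log G$ is concave if $k=0$.

The same point can be written $s=-\sigma(y)$ with $x\le y\le x+L$. Using (9) and $e^{(1+k)L}=C$ we get
$$w(s)=\frac{e^{-(1+k)y}}{v(y)}\ge\frac{e^{-(1+k)x}}{C^2Q(x)}=\frac{G'(s)}{ZC^2}\ge\frac{2G'(s)}{C^2}. \tag{10}$$

*Step 3: a regular majorant of $w$.* Fix $s_0$ and put $\mu=G(s_0)/G'(s_0)$. The concavity just proved gives
$$G(s_0+\mu z)\le G(s_0)(1-kz)^{-1/k}\qquad\text{for } kz<1 .$$
Every such point $s_0+\mu z$ lies in the range of $T$, since otherwise this inequality would make $G$ bounded.

Let $kz<1$, $s=s_0+\mu z$ and $\rho=(1-kz)/(1+k)$, so that $1-k(z+\rho)=\rho>0$. Because $w$ is increasing, $\mu\rho\,w(s)\le F(s+\mu\rho)\le G(s+\mu\rho)$. Therefore
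$$w(s)\le\begin{cases}C\,G'(s_0)\,(1-kz)^{1/c},&c<0,\\ C\,G'(s_0)\,e^{z},&c=0.\end{cases}$$
Applying $T_c$ to the right side yields an increasing affine function $\psi_{s_0}$ of $s$, and $T_c(w)\le\psi_{s_0}$. This inequality also holds where $kz\ge1$, since there $\psi_{s_0}\ge0>T_c(w)$. By (10), $\psi_{s_0}(s_0)\le T_c(Kw(s_0))$ with $K=C^3/2$.

Thus $\psi=\inf_{s_0}\psi_{s_0}$ is concave and nondecreasing, and $T_c(w)\le\psi\le T_c(Kw)$. For a $T$-concave $f$ put $g=T_c^{-1}(\psi(T(f)))$ on $\{f>0\}$ and $g=0$ elsewhere. Then $g$ is $T_c$-concave and satisfies (6).

To see that the exponent is exact, take $T=T_c$ and $f$ proportional to $(1+x)^{1/c}$ on $[0,\infty)$. An integrable $T_{c'}$-concave function with $c<c'\le0$ is $o(x^{1/c})$ as $x\to\infty$, so it cannot satisfy (6). This completes (ii).

*Step 4: the converse.* We may assume $c<0$, as log-concave functions are $T_c$-concave. Choose $\delta>0$ with
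$$\delta\Big(1+\int_1^\infty\big(1+(2^{-c}-1)z\big)^{1/c}dz\Big)<1 .$$
Fix $s$ and put $H=w(s)$. The function $f(x)=w(s-F(s)x)$, $x\ge0$, is a decreasing $T$-concave density with $f(0)=H$. By (5), $1/\lambda_1(s)=\int_0^{1/H}f$.

Take $g$ as in (6) and suppose $g(\delta/H)<H/2$. Since $g(0)\ge H$ and $g^c$ is convex,
$$f(z\delta/H)\le g(z\delta/H)\le H\big(1+(2^{-c}-1)z\big)^{1/c}\qquad\text{for } z\ge1 .$$
Together with $f\le H$ this gives $\int f<1$, a contradiction. Hence $f\ge H/(2K)$ on $[0,\delta/H]$, and $\lambda_1(s)\le2K/\delta$ for all $s$. □

For example, if the optimal three-point hat for $T$ never needs more than two expected iterations, then every $T$-concave density is within a factor 32 of a $T_{-1/2}$-concave function. In particular its tails are $O(x^{-2})$.

## 5. More than three points of contact

One might expect a similar theorem for every $n$. In fact, five points already allow uniform speed without any restriction on how heavy the tails can be.

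**Theorem 5:** Let $n\ge1$ and $0<\varepsilon\le1$, and let $\eta$ be a positive function with $\eta(x)\to0$ as $x\to\infty$. There is an admissible $T$ such that

(i) every log-concave density is $T$-concave;

(ii) some $T$-concave density satisfies $\int_x^\infty f\ge\eta(x)$ for all large $x$;

(iii) $\alpha_{n+1}(T)\le(1+\varepsilon)\,e/(e-1)$;

(iv) $\alpha_n(T)=\infty$.

**Proof:** Put $\delta=\varepsilon/e$. Divide the indices $1,2,\dots$ into consecutive blocks of length $n$, and give the $i$-th block the *factor* $N=i+1$. Choose $a_j>0$ with $\sum a_j=1$ such that $a_{j+1}=Na_j$ within each block and $\sum_{i>J}a_i\le\delta a_J$ whenever $J$ ends a block.

Next choose $1\le\tau_1<\tau_2<\dots$ one after another, each so large that:

(A) $\sum_{i<j}\dfrac{a_i\tau_j}{a_j\tau_i}\,e^{1-\tau_j/\tau_i}\le\delta$;

(B) $\eta(x)\le a_{j+1}/e$ for $x\ge\tau_j$;

(C) $\tau_j>\tau_{j-1}\max\big(N^2,\log(Na_{j-1}/a_j)\big)$ for $j\ge2$, where $N$ is the factor of the block containing $j$.

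Define
$$F(s)=\sum_ja_je^{s/\tau_j},\qquad w=F',\qquad T=w^{-1}.$$
The function $w$ is a smooth bijection from $\mathbb R$ to $(0,\infty)$ with $w'>0$, so $T$ is admissible. As $\log w$ is convex and increasing, its inverse $T\circ\exp$ is concave and increasing. This gives (i).

The density $f(x)=w(-x)$, $x\ge0$, is $T$-concave. For $\tau_j\le x<\tau_{j+1}$ its tail is $F(-x)\ge a_{j+1}/e$, so (B) gives (ii).

For (iii) fix $s$ and write
$$\Phi=\sum_i\Phi_i,\qquad \Phi_i(t)=A_i(1-e^{-t/\tau_i}),\qquad A_i=a_ie^{s/\tau_i}.$$
Let $j\ge1$ be the least index with $-s<\tau_{j+1}$, and let $J$ end the block containing $j+1$.

If $j>1$, then $-s\ge\tau_j$. For $i<j$ this gives $A_i/A_j\le(a_i/a_j)e^{1-\tau_j/\tau_i}$, while concavity gives $1-e^{-t/\tau_i}\le(\tau_j/\tau_i)(1-e^{-t/\tau_j})$. By (A), $\sum_{i<j}\Phi_i\le\delta\Phi_j$.

For $i>J$, the inequality $-s<\tau_J$ gives $\Phi_i/\Phi_J\le A_i/A_J\le e\,a_i/a_J$. Hence $\sum_{i>J}\Phi_i\le\varepsilon\Phi_J$. Since $j<J$, the two estimates yield
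$$\Phi\le(1+\varepsilon)\sum_{i=j}^J\Phi_i . \tag{11}$$

This sum has at most $n+1$ terms. Choose $n+1$ depths that include $\tau_j,\dots,\tau_J$. Each $P\Phi_i$ is concave, nondecreasing and zero at the origin, so for $j\le i\le J$
$$P\Phi_i(t)\ge\Phi_i(\tau_i)\min(1,t/\tau_i)\ge(1-e^{-1})\,\Phi_i(t).$$
With (11) we obtain $\Phi\le(1+\varepsilon)\frac e{e-1}P\Phi$, and Theorem 1 gives (iii).

For (iv) let $j$ end a block, let $N$ be the factor of the next block, and take
$$s=-\tau_j\log(Na_j/a_{j+1}).$$
From $a_{j+1}\le a_j/e$ and (C) we get $\tau_j\le-s<\tau_{j+1}$. So (11) holds with $J=j+n$, and $N^pA_j/e\le A_{j+p}\le N^pA_j$ for $0\le p\le n$. Put $b_p=\tau_{j+p}$ and divide $\Phi$ by $A_j$, which does not change (1). Then
$$\Phi(t)\le2\sum_{p=0}^nN^p\min(1,t/b_p),\qquad \Phi(b_q)\ge N^q/5\quad(0\le q\le n).$$

Let $d_0=0$, $d_q=Nb_{q-1}$ for $1\le q\le n$, and $d_{n+1}=\infty$. By (C), $b_{p+1}\ge N^2b_p$. Hence $d_q<b_q<d_{q+1}$, and at $t=d_q$, $q\le n$, each term of the last sum is at most $N^{q-1}$. Thus $\Phi(d_q)\le2(n+1)N^{q-1}$.

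Any $n$ depths miss one of the $n+1$ intervals $(d_q,d_{q+1})$. On that interval $P\Phi$ is affine, and it is constant if $q=n$. As $P\Phi\le\Phi$,
$$P\Phi(b_q)\le\Phi(d_q)+\frac{b_q}{d_{q+1}}\Phi(d_{q+1})\le4(n+1)N^{q-1},$$
where the second term is absent for $q=n$. Therefore $\lambda_n(s)\ge N/(20(n+1))$. The factors $N$ are unbounded, so (3) gives (iv). □

## 6. Conclusions

For the table-mountain hat, restricting attention to power transformations loses little. The logarithm has the best worst case of all admissible transformations, and any transformation with the guarantee of $T_c$ covers only densities that are $T_c$-concave up to a fixed factor. With more points of contact this is no longer true, and the class of uniformly fast transformations grows strictly with $n$. The examples of Theorem 5 are not intended for implementation, since $T$ and $F^{-1}$ are not available in closed form.

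For practical use, Theorems 2 and 3 extend the rules $f(x)=f(m)/e$ and $f(x)=f(m)/4$ to $n$ points on each side, with guarantees known before the density is seen. We have not determined the smallest $K$ in Theorem 4, nor the exact position of $\alpha_n(T)$ between the bounds (3) for $n\ge2$.
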